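\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ex}{\mathop{\mathbb{E}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Fcal}{{\mathcal F}}
\newcommand{\Hcal}{{\mathcal H}}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\eps}{\epsilon}

\title{Which learning problems are independent of ZFC?\\
A dichotomy for learners that always halt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Ben-David, Hrube\v{s}, Moran, Shpilka and Yehudayoff found a learning problem
whose learnability is independent of ZFC. We ask which problems behave in this
way, and answer the question for learners that choose their sample size
adaptively but must halt on every input. The sample complexity of such a
learner is an ordinal.

\medskip
The answer depends on the \emph{overfitting gap}, the limiting difference
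between the empirical optimum and the true optimum. For every Borel problem that
has a consistent Borel learning rule, the following are equivalent: the gap is
zero; there are Borel learners that always halt; the sample complexity is
countable in every forcing extension. If the gap is positive, then two batches
of examples suffice in one extension, and no countable ordinal suffices in
another. The main tool is a theorem on sequential procedures: a Borel procedure
that halts almost surely under every distribution can be made to halt on every
sequence, at an arbitrarily small cost that is uniform over the distributions.

\medskip
For binary classification we obtain a dichotomy for all Borel classes, and the
dividing line is whether the class shatters all finite subsets of some Cantor
set. For example, finite unions of intervals can be learned from two batches,
under countably supported distributions, if and only if
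$2^{\aleph_0}<\aleph_\omega$.
\end{abstract}

\section{Introduction}

In the expectation maximization (EMX) problem, a learner receives i.i.d.\
examples from an unknown distribution $P$ and must find a member of a given class
$\Fcal$ of $[0,1]$-valued functions whose expectation is nearly maximal. This is
a form of Vapnik's general setting of learning~\cite{Vapnik}. Ben-David et
al.~\cite{BHMSY} proved that the class of finite subsets of the real line is
learnable, under countably supported distributions, if and only if
$2^{\aleph_0}<\aleph_\omega$. Hart~\cite{Hart} showed that the compression
schemes behind their learner cannot be Borel. Independent instances have since
been constructed in bandit learning~\cite{HY}, proper multiclass
learning~\cite{ADDST} and positive-only learning~\cite{BMM}.

These results concern particular classes. They leave the general question open.
\begin{quote}
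\emph{Which property of a learning problem makes its learnability depend on set
theory? If a problem is learnable in every model, must it have a Borel learner?}
\end{quote}

We answer these questions for \emph{halting} learners. Such a learner reads
examples one at a time and decides when to stop, and it must stop on every
infinite sequence of examples. No computability is assumed. Equivalently, the
learner holds an ordinal \emph{budget} that decreases with each example. A finite
budget is a fixed sample size, as in~\cite{BHMSY}. A budget below $\omega\cdot2$
is a two-stage design in the sense of Stein~\cite{Stein}, where a pilot sample
determines the size of the main sample.

The relevant property is statistical. As the sample grows, the expected value of
the best empirical mean in $\Fcal$ decreases to a limit. We call the amount by
which this limit can exceed the best true mean the \emph{overfitting gap}. Finite
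subsets of the line have gap $1$: under a nonatomic distribution, the sample
itself has empirical mass $1$ and true mass $0$.

Our main result is that, for Borel classes with a consistent Borel learning rule,
\emph{learnability with a countable budget depends on set theory exactly when the
gap is positive} (Theorem~\ref{thm:dichotomy}). When the gap is zero there are
Borel halting learners, and they work for all Borel distributions. Every
countable class has a consistent rule, and for binary classification the
assumption can be dropped.

The dichotomy concerns countable budgets. For fixed sample sizes we obtain only
one direction: a positive gap makes the class unlearnable in a random real
extension. We do not classify the independent problems in that model.

\subsection{Technical contribution}

\subsubsection{From almost sure halting to halting.}
An almost surely finite stopping time can be truncated at a quantile when the
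distribution is known. We show that it can also be truncated when the
distribution is completely unknown (Theorem~\ref{thm:halt}). The procedure
records tail bounds on auxiliary integer-valued statistics, chosen so that an
infinite run would produce a tight sequence of distributions. A weak limit of that
sequence would contradict the hypothesis.

\subsubsection{Sample complexity and the index of the continuum.}
In ZFC, every countably supported distribution on a set of size $\aleph_\alpha$
can be estimated in total variation with a budget below $\omega+\alpha+\omega$.
Thus every EMX problem has halting learners for such distributions, and set
theory affects only their budget. For \emph{every} Borel class with a positive gap
we prove a nearly matching lower bound in random real extensions
(Corollary~\ref{cor:index}).

\subsubsection{Binary classification.}
With a fixed sample size and countably supported distributions, binary
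classification is governed by the VC dimension and is immune to the phenomenon
of~\cite{BHMSY}. One pilot sample changes this. For unions of intervals, convex
polygons, and polynomial threshold functions of unbounded degree, two-stage
learnability is equivalent to $2^{\aleph_0}<\aleph_\omega$.

\subsubsection{Related ideas.}
Adaptive sample sizes in PAC learning go back to Linial, Mansour and
Rivest~\cite{LMR}. Everywhere finite stopping times are the stop rules of Dubins
and Savage~\cite{DS}, and ordinal counters appear in inductive
inference~\cite{FS} and universal learning~\cite{BHMvHY}. Convergence of the
empirical optimum is part of Vapnik's definition of consistency of empirical risk
minimization~\cite{Vapnik}. Our upper bound continues the induction
of~\cite{BHMSY} through all ordinals. Our lower bound combines Morley's use of
the Erd\H{o}s--Rado theorem~\cite{Morley} with a Fubini argument for random reals,
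in the spirit of Friedman~\cite{Friedman} and Freiling~\cite{Freiling}. The
shattering criterion rests on Talagrand's description of Glivenko--Cantelli
classes~\cite{Talagrand}; see also van Handel~\cite{vH}.

\subsection{Outline}
Section~\ref{sec:setting} gives the definitions. Section~\ref{sec:halt} proves the
halting theorem, and Section~\ref{sec:borel} uses it to characterize Borel
learnability. Section~\ref{sec:continuum} treats arbitrary learners and proves the
dichotomy. Section~\ref{sec:binary} deals with binary classification.

\section{Halting learners and the overfitting gap}\label{sec:setting}

Let $\Fcal=\{f_\theta:\theta\in\Theta\}$ be a nonempty class of functions from $X$
to $[0,1]$. We write $Pf$ for the expectation of $f$ under $P$, and
$\Opt(P)=\sup_\theta Pf_\theta$. The empirical distribution of $s\in X^n$ is $P_s$.

\begin{definition}[Procedures and Budgets]
A \emph{procedure} assigns to each finite sequence over $X$ either an output or
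the answer ``more''. On an infinite sequence it stops at the first prefix that
receives an output. It is \emph{halting} if it stops on every infinite sequence.
A finite sequence is \emph{reached} if all its proper prefixes receive ``more''.
The procedure has \emph{budget} $\beta$ if there is an ordinal-valued function $b$
on the reached sequences that strictly decreases under extension and satisfies
$b(\emptyset)\le\beta$.
\end{definition}

A procedure is halting if and only if it has a budget, since both say that the
reached sequences form a well-founded tree. Running a procedure with budget
$\beta_1$, and then one with budget $\beta_2$ that may depend on the first output,
takes budget $\beta_2+\beta_1$. An \emph{$r$-stage} procedure reads $r$ batches,
the size of each being determined by the earlier ones. Up to reading examples
that are then ignored, these are the procedures with budget below $\omega\cdot r$.

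\begin{definition}[Learners]
An \emph{$(\eps,\delta)$-learner} for a family of distributions is a halting
procedure whose output $\hat\theta\in\Theta$, on i.i.d.\ examples from any $P$ in
the family, satisfies
\[\Pr\bigl[\Opt(P)-Pf_{\hat\theta}>\eps\bigr]\le\delta.\]
We say that $\Fcal$ is \emph{learnable with a countable budget} (or \emph{in $r$
stages}) if for all $\eps,\delta>0$ it has a learner of that kind for the
countably supported distributions.
\end{definition}

As in~\cite{BHMSY}, this notion of learnability makes no measurability demand on
the learner. We say so explicitly when a learner is to be Borel.

The class $\Fcal$ is \emph{Borel} if $X$ and $\Theta$ are Polish and
$(\theta,x)\mapsto f_\theta(x)$ is Borel. In a forcing extension, $\Fcal$ denotes
the class with the same Borel code. A function $g$ is \emph{upper semianalytic}
if all the sets $\{g>a\}$ are analytic. Such functions are universally
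measurable, and $s\mapsto\Opt(P_s)$ is one of them. So for a Borel distribution
$P$ we may define
\[v_n(P)=\ex_{S\sim P^n}\Opt(P_S).\]
By convexity of $\Opt$, we have $v_n(P)\ge v_{n+1}(P)\ge\Opt(P)$.

\begin{definition}[Gap and Consistency]
For a Borel class $\Fcal$ let
\[\gap_P=\lim_n v_n(P)-\Opt(P),\qquad \gap(\Fcal)=\sup_P\gap_P,\]
where $P$ ranges over all Borel distributions. The class is \emph{consistent} if
there is a Borel rule $L:X^{<\omega}\to\Theta$ such that
$\ex_{S\sim P^n}Pf_{L(S)}\to\Opt(P)$ for every Borel $P$.
\end{definition}

Consistency asks for no rate. A countable class is consistent: maximize the
empirical mean over its first $n$ members. The same rule, applied to a countable
dense set of parameters, works whenever $f_\theta(x)$ is continuous in $\theta$.
The class of finite sets is consistent as well: output the sample.

\subsection*{Standard facts}
We use the following results from descriptive set theory~\cite{Kechris}.
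\begin{description}
\item[(D1)] Every analytic relation has a universally measurable selector on its
projection (Jankov--von Neumann).
\item[(D2)] If $A\subseteq Y\times W$ is analytic, then so is
$\{(y,\mu):\mu(A_y)\ge a\}$, where $\mu$ ranges over the Borel distributions on
$W$ (Kond\^o--Tugu\'e).
\item[(D3)] Let $\Phi$ be a property of subsets of a Polish space $W$ such that
$\{y:\Phi(A_y)\}$ is coanalytic for every Polish $Y$ and analytic
$A\subseteq Y\times W$. Then every analytic set with $\Phi$ has a Borel superset
with $\Phi$ (first reflection theorem).
\item[(D4)] Every Borel subset of a Polish space $Y$ is the one-to-one projection
of a closed subset of $Y\times\N^\N$, and the inverse map is Borel
(Lusin--Souslin).
\end{description}
We also use two results from combinatorial set theory~\cite{EHMR}.
\begin{description}
\item[(C1)] For every ordinal $\xi$ and finite $k$, a coloring of the $k$-subsets
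of a set of size $\beth_{\xi+\omega}$ with at most $\beth_\xi$ colors has a
homogeneous set of size $\beth_\xi$ (Erd\H{o}s--Rado).
\item[(C2)] If $|Y|\ge\aleph_N$ and $D$ assigns a countable set to each finite
subset of $Y$, then there is an $N$-element set $w\subseteq Y$ with
$y\notin D(w\setminus\{y\})$ for all $y\in w$ (Kuratowski).
\end{description}

\section{From almost sure halting to halting}\label{sec:halt}

The next theorem says that if every distribution satisfies one of countably many
inequalities, then a halting procedure can find one that nearly holds.

\begin{theorem}\label{thm:halt}
Let $X$ be Polish, let $g_n:X^{k_n}\to[0,1]$ be upper semianalytic for $n\ge1$,
and let $a>0$. Suppose that for every Borel distribution $P$ there is an $n$ with
$P^{k_n}g_n<a$. Then for all $\eta,\delta>0$ there is a Borel procedure with a
countable budget that, under every Borel $P$, outputs with probability at least
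$1-\delta$ an $n$ such that $P^{k_n}g_n<a+\eta$.
\end{theorem}

\begin{proof}
The statement depends only on the Borel structure of $X$, so assume that $X$ is
compact metric.

\paragraph{Reduction to Borel functions.}
Let $W$ be the disjoint union of the spaces $X^{k_n}\times[0,1]$. For an analytic
$A\subseteq W$ with pieces $A_n$, let $\Phi(A)$ say that for every $P$ there is an
$n$ with $(P^{k_n}\times\mathrm{Leb})(A_n)<a$. By (D2), the hypothesis of (D3)
holds. The analytic set with pieces $\{(s,v):v\le g_n(s)\}$ has $\Phi$, so some
Borel superset $B$ has $\Phi$. The functions
$s\mapsto\mathrm{Leb}\{v:(s,v)\in B_n\}$ are Borel, dominate the $g_n$, and satisfy
the hypothesis of the theorem. We may therefore assume that each $g_n$ is Borel.

Apply (D4) to the graph of $g_n$. This gives a Borel map $w_n:X^{k_n}\to\N^\N$
such that
\[C_n=\bigl\{(s,g_n(s),w_n(s)):s\in X^{k_n}\bigr\}\]
is closed in $X^{k_n}\times[0,1]\times\N^\N$. Write $w_{n,i}$ for the $i$th
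coordinate of $w_n$.

\paragraph{A well-founded tree.}
Enumerate all triples of positive integers as $(n_t,i_t,\ell_t)$, $t\ge1$. Call a
sequence of natural numbers $(c_1,\ldots,c_t)$ \emph{plausible} if some Borel
distribution $Q$ satisfies
\begin{equation}\label{eq:plausible}
Q^{k_j}g_j\ge a\quad\text{and}\quad
Q^{k_{n_j}}\{w_{n_j,i_j}>c_j\}\le 1/\ell_j\qquad\text{for all }j\le t.
\end{equation}
The plausible sequences form a countable tree. We claim that it has no infinite
branch.

Suppose that $(c_1,c_2,\ldots)$ is a branch, and let $Q_t$ witness that its first
$t$ terms are plausible. Pass to a subsequence along which $Q_t$ converges weakly
to some $P$. Fix $n$, and let $\mu_t$ be the law of $(S,g_n(S),w_n(S))$ for
$S\sim Q_t^{k_n}$. For every $i$ and $\ell$, \eqref{eq:plausible} provides a $c$
such that $Q_t^{k_n}\{w_{n,i}>c\}\le1/\ell$ for all large $t$. Hence the laws of
each coordinate $w_{n,i}$ form a tight family. A family of distributions on a
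countable product is tight if each family of marginals is tight, so the $\mu_t$ are
tight.

By Prokhorov's theorem they have a subsequential weak limit $\mu$. Since $C_n$ is
closed, $\mu(C_n)=1$. The marginal of $\mu$ on $X^{k_n}$ is $P^{k_n}$. The
$[0,1]$-coordinate $v$ is a bounded continuous function, so along this subsequence
\[P^{k_n}g_n=\int v\,d\mu=\lim_t\int v\,d\mu_t=\lim_t Q_t^{k_n}g_n\ge a.\]
This holds for every $n$ with the same $P$, contrary to the hypothesis. The claim
follows.

\paragraph{The procedure.}
Round $t=1,2,\ldots$ uses fresh examples and has three steps.
\begin{enumerate}
\item Estimate $P^{k_t}g_t$ to within $\eta/2$, with failure probability at most
$\delta2^{-t-1}$. If the estimate is below $a+\eta/2$, output $t$.
\item Draw $K$ independent $k_{n_t}$-tuples, where $K\ge1$ and
$(1-1/\ell_t)^K\le\delta2^{-t-1}$. Let $c_t$ be the largest value of
$w_{n_t,i_t}$ on them.
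\item If $(c_1,\ldots,c_t)$ is not plausible, output $1$.
\end{enumerate}
The procedure is Borel, since step~3 only tests whether a tuple of integers lies
in a fixed set. By Hoeffding's inequality, the number of examples in round $t$
can be fixed in advance. The procedure continues only along the tree of plausible
sequences. From any node, it suffices to have the supremum of the budgets at its
children plus a finite number. By induction on this countable well-founded tree,
the procedure has a countable budget.

It remains to check correctness. Let $c$ be least such that
$P^{k_{n_t}}\{w_{n_t,i_t}>c\}\le1/\ell_t$. Each tuple in step~2 has value at least
$c$ with probability at least $1/\ell_t$. So $c_t\ge c$ except with probability
$\delta2^{-t-1}$. Thus, with probability at least $1-\delta$, steps~1 and~2 succeed
in all rounds. In that event $P$ itself satisfies \eqref{eq:plausible} whenever
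step~3 is reached. The procedure therefore stops in step~1, and its output $t$
satisfies $P^{k_t}g_t<a+\eta$.
\qed
\end{proof}

\begin{corollary}
Let $A$ be a Borel procedure that stops almost surely under every Borel
distribution. For every $\delta>0$ there is a Borel procedure with a countable
budget whose output law is within $\delta$ of that of $A$ in total variation,
under every Borel distribution.
\end{corollary}

\begin{proof}
Let $g_n$ indicate that $A$ has not stopped after $n$ examples. Apply
Theorem~\ref{thm:halt} with $a=\eta=\delta/4$ and failure probability $\delta/2$
to obtain $n$. Then run $A$ on at most $n$ fresh examples, and give a fixed output
if it has not stopped.
\qed
\end{proof}

\section{Borel learnability and the gap}\label{sec:borel}

\begin{theorem}\label{thm:borel}
The following statements are equivalent for a Borel class $\Fcal$.
\begin{description}
\item[(a)] For all $\eps,\delta>0$ there is a Borel learner for the finitely
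supported distributions.
\item[(b)] For all $\eps,\delta>0$ there is a Borel learner with a countable
budget for all Borel distributions.
\item[(c)] $\Fcal$ is consistent and $\gap(\Fcal)=0$.
\end{description}
Moreover, if $2\eta<\gap(\Fcal)$, then there is no universally measurable
$(\eta,\eta)$-learner for the finitely supported distributions.
\end{theorem}

We begin with an estimate that will also be used for non-measurable learners. Let
$A$ be any $(\eta,\eta)$-learner for the finitely supported distributions. Fix
$1\le m\le N$ and $x=(x_1,\ldots,x_N)\in X^N$. Let $\mathcal I$ be the set of
injective sequences in $\{1,\ldots,N\}^m$. For $I\in\mathcal I$, run $A$ on the
corresponding $m$ points. If it stops, let $r_I=0$ and let $\theta_I$ be its
output. Otherwise let $r_I=1$ and $\theta_I=\theta_0$, a fixed parameter. Then for
every $\theta\in\Theta$,
\begin{equation}\label{eq:finite}
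N^{-m}\sum_{I\in\mathcal I}\bigl(P_xf_{\theta_I}+r_I\bigr)\ \ge\
P_xf_\theta-2\eta-m^2/N.
\end{equation}
Indeed, sample from $P_x$ by drawing uniform indices. The expected value of the
output of $A$ is at least $P_xf_\theta-2\eta$. The first $m$ indices contain a
repetition with probability at most $m^2/N$. If they form $I\in\mathcal I$, the
value of the output is at most $P_xf_{\theta_I}+r_I$.

\begin{lemma}\label{lem:average}
Let $x_1,\ldots,x_N$ be i.i.d.\ with law $P$, and let $r_I\in\{0,1\}$ and
$\theta_I\in\Theta$ be random variables on the same space. Assume that $\theta_I$
is independent of $x_j$ for each $j$ that does not occur in $I$. Assume also that
for every Borel $\theta^*:X^N\to\Theta$, inequality~\eqref{eq:finite} holds almost
surely with $\theta=\theta^*(x)$. Then for some $I\in\mathcal I$,
\[\ex Pf_{\theta_I}+\ex r_I\ \ge\ \Opt(P)+\gap_P-2\eta-2m^2/N.\]
\end{lemma}

\begin{proof}
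Apply (D1) to the relations $\{(x,\theta):P_xf_\theta\ge j/J\}$, $0\le j\le J$,
use the largest feasible $j$ at each $x$, and modify the selector on a null set.
This gives a Borel $\theta^*$ with $\ex P_xf_{\theta^*(x)}\ge v_N(P)-1/J$. By
independence, $\ex P_xf_{\theta_I}\le\ex Pf_{\theta_I}+m/N$. Take expectations in
\eqref{eq:finite} and let $J\to\infty$. The lemma follows because
$|\mathcal I|\le N^m$ and $v_N(P)\ge\Opt(P)+\gap_P$.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:borel}]
Let $A$ be a universally measurable $(\eta,\eta)$-learner for the finitely
supported distributions, and let $P$ be any Borel distribution.
Lemma~\ref{lem:average} applies, and its left side depends on $m$ but not on $I$ or
$N$. Let $N\to\infty$ and then $m\to\infty$. Since $A$ is halting, $\ex r_I\to0$.
So the output $\hat\theta$ of $A$ under $P$ satisfies
\begin{equation}\label{eq:excess}
\ex\bigl[\Opt(P)-Pf_{\hat\theta}\bigr]+\gap_P\le2\eta.
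\end{equation}
Both terms are nonnegative, which proves the last sentence of the theorem.

(a)$\Rightarrow$(c). The gap is zero by \eqref{eq:excess}. Let $A_j$ be a Borel
$(2^{-j},2^{-j})$-learner, and run all the $A_j$ on one infinite sample. By
\eqref{eq:excess} their errors have summable expectations, and so tend to zero
almost surely. Let $L(s)$ be the output of $A_j$ for the largest $j\le|s|$ such
that $A_j$ stops within $s$, or $\theta_0$ if there is none. This index tends to
infinity along every sequence, so $L$ is a consistent rule.

(c)$\Rightarrow$(b). Let $L$ be a consistent rule, and put
$d_n(P)=v_n(P)-\ex_{S\sim P^n}Pf_{L(S)}$. This is an upper bound on the expected
error of $L$. Since the gap is zero,
\begin{equation}\label{eq:certificate}
\inf_n d_n(P)=0\quad\text{for every Borel }P.
\end{equation}
For $s\in X^n$ and $z\in X$ define
\[g_n(s,z)=\tfrac12\bigl(1+\Opt(P_s)-f_{L(s)}(z)\bigr).\]
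This function is upper semianalytic, and $P^{n+1}g_n=(1+d_n(P))/2$. Apply
Theorem~\ref{thm:halt} with $a=1/2+\eps\delta/8$ and $\eta=\eps\delta/8$ to find,
with probability at least $1-\delta/2$, an $n$ such that $d_n(P)<\eps\delta/2$.
Then apply $L$ to $n$ fresh examples. By Markov's inequality its error exceeds
$\eps$ with probability at most $\delta/2$. The total budget is countable.

The implication (b)$\Rightarrow$(a) is trivial.
\qed
\end{proof}

\section{Arbitrary learners and the cardinality of the continuum}
\label{sec:continuum}

Without measurability, halting learners always exist.

\begin{theorem}\label{thm:upper}
Let $|X|\le\aleph_\alpha$ and $\eps,\delta>0$. There is a procedure with budget
below $\omega+\alpha+\omega$ that, under every countably supported $P$, outputs
with probability at least $1-\delta$ a distribution $\hat P$ with
$\|\hat P-P\|_1\le\eps$. Consequently every class over $X$ has learners with such
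budgets for the countably supported distributions. If $|X|<\aleph_\omega$, two
stages suffice.
\end{theorem}

\begin{proof}
We first prove the following by induction on $\alpha$. For all $\eps,\delta\in(0,1)$
there is $\beta<\alpha+\omega$ such that, for every $Y\subseteq X$ with
$|Y|\le\aleph_\alpha$, some procedure with budget $\beta$ outputs a finite set $E$
that satisfies $P(Y\setminus E)\le\eps$ with probability at least $1-\delta$.

Well-order $Y$ in type at most $\omega_\alpha$. Draw $m$ examples, where
$(1-\eps/2)^m\le\delta/2$. Let $Y'$ be the set of points of $Y$ that are at most
some sampled point of $Y$. Then $|Y'|<\aleph_\alpha$. We claim that
$P(Y\setminus Y')\le\eps/2$ with probability at least $1-\delta/2$. This is clear
if $P(Y)\le\eps/2$. Otherwise let $y_0$ be least with
$P\{y\in Y:y>y_0\}\le\eps/2$. Since $P$ is countably supported, $y_0$ exists and
$P\{y\in Y:y\ge y_0\}\ge\eps/2$. The sample meets this last set with the required
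probability.

If $\alpha=0$, output $Y'$. Otherwise apply the induction hypothesis to $Y'$ with
parameters $\eps/2$ and $\delta/2$. For a successor $\alpha$, this adds $m$ to the
budget for its predecessor. For a limit $\alpha$, we have $|Y'|\le\aleph_{\alpha'}$
for some $\alpha'<\alpha$. The remaining budget is then below
$\alpha'+\omega\le\alpha$, so $\alpha+m$ suffices. This completes the induction.

Now find $E$ with $P(X\setminus E)\le\eps\delta/8$, with failure probability
$\delta/2$. A fresh sample $S$ of size $n$ satisfies
\[\ex\|P_S-P\|_1\le\sqrt{|E|/n}+2P(X\setminus E).\]
Choose $n$ so that the first term is at most $\eps\delta/4$, output $P_S$, and use
Markov's inequality. The total budget is $\omega+\beta$. To learn a class, output a
nearly optimal function for $\hat P$.
\qed
\end{proof}

The next theorem shows that a positive gap can make such budgets necessary. Its
beth number is computed in the ground model.

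\begin{theorem}\label{thm:lower}
Let $\Fcal$ be a Borel class, let $0<4\eta<\gap(\Fcal)$, and let $\beta$ be an
ordinal. After adding $\lambda\ge\beth_{\beta+\omega}$ random reals, $\Fcal$ has no
$(\eta,\eta)$-learner with budget $\beta$ for the finitely supported
distributions. If $\beta$ is finite, $\lambda\ge\aleph_\omega$ suffices.
\end{theorem}

\begin{proof}
Fix $P$ with $\gap_P>4\eta$, and a Borel map $\varphi:[0,1]\to X$ that sends
Lebesgue measure to $P$. We force with the measure algebra of $[0,1]^\lambda$. Let
$x_i$ be the image under $\varphi$ of the $i$th generic coordinate. Recall that a
name for a point of a Polish space is represented by a Borel function of countably
many coordinates, and a name for an ordinal by a countably valued random variable.
A Borel relation among such points is forced by a condition if and only if it
holds almost everywhere on that condition~\cite{Jech}.

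Suppose that a condition $B$ forces $A$ to be a learner as in the statement, with
budget function $b$. We work in the ground model, with the measure conditioned on
$B$. Let $Y_0$ be $\lambda$ minus a countable set of coordinates on which $B$
depends. The $x_i$, $i\in Y_0$, are i.i.d.\ with law $P$. For a finite injective
sequence $I$ from $Y_0$, running $A$ on the corresponding points defines random
variables $r_I$ and $\theta_I$ as in Section~\ref{sec:borel}. On the event that this
sequence of points is reached, it also defines the remaining budget $b_I$.

We first pass to a large set of indices on which $A$ uses a bounded number of
examples with high probability. Write $I|k$ for the first $k$ terms of $I$.

\begin{claim}
Let $\xi$ be an ordinal, $k\ge0$, $\rho>0$, and let $Y\subseteq Y_0$ have size at
least $\beth_{\xi+\omega}$. There are $m\ge k$ and $Y'\subseteq Y$ of size at least
$\beth_\omega$ such that every injective $I\in(Y')^m$ satisfies
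\[\Pr\bigl[r_I=1\text{ and }b_{I|k}<\xi\bigr]\le\rho.\]
\end{claim}

We prove the claim by induction on $\xi$. For $\xi=0$ the event is empty. For
$\xi=\zeta+1$, apply the claim for $\zeta$ and $k+1$. This suffices because, when
$r_I=1$ and $m\ge k+1$, we have $b_{I|(k+1)}<b_{I|k}$.

Let $\xi$ be a limit. Each $b_J$ is countably valued. So for each $k$-subset of $Y$
there is $\zeta<\xi$ such that
\[\Pr\bigl[b_J\text{ is defined and }\zeta\le b_J<\xi\bigr]\le\rho/2\]
for all orderings $J$ of that subset. By (C1), one $\zeta$ works for all
$k$-subsets of some $Y_1\subseteq Y$ of size $\beth_\xi\ge\beth_{\zeta+\omega}$.
Apply the induction hypothesis to $\zeta$, $k$, $\rho/2$ and $Y_1$. This proves the
claim.

Taking $\xi=\beta+1$, $k=0$ and $\rho=\eta$, we obtain $m\ge1$ and a set $Y'$ of
size at least $\aleph_\omega$ such that $\ex r_I\le\eta$ for all injective
$I\in(Y')^m$. If $\beta$ is finite, this holds directly with $m=\beta+1$ and
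$Y'=Y_0$.

Next we make the outputs independent of the unseen points. For finite
$u\subseteq Y'$, let $D(u)$ be a countable set of coordinates that determines
$\theta_I$ for all injective $I\in u^m$. Choose $N\ge m$ with $2m^2/N<\eta$, and let
$w\subseteq Y'$ be the $N$-element set given by (C2). If $I\in w^m$ is injective
and $j\in w$ does not occur in $I$, then neither $\theta_I$ nor $B$ depends on
coordinate $j$. Hence $\theta_I$ is independent of $x_j$.

For the points $(x_j)_{j\in w}$ and any Borel $\theta^*$, the condition $B$ forces
\eqref{eq:finite}, which therefore holds almost surely. Lemma~\ref{lem:average}
gives an $I$ with
\[\Opt(P)+\eta\ \ge\ \ex Pf_{\theta_I}+\ex r_I\ \ge\ \Opt(P)+\gap_P-3\eta.\]
This contradicts $\gap_P>4\eta$.
\qed
\end{proof}

We can now prove the main result.

\begin{theorem}[dichotomy]\label{thm:dichotomy}
Let $\Fcal$ be a Borel class.
\begin{enumerate}
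\item If $\Fcal$ is consistent and $\gap(\Fcal)=0$, then in every forcing extension
$\Fcal$ is learnable with a countable budget, by Borel learners.
\item If $\gap(\Fcal)>0$, then $\Fcal$ is learnable in two stages in one forcing
extension, and is not learnable with a countable budget in another.
\end{enumerate}
In particular, a consistent Borel class is learnable with a countable budget in
every forcing extension if and only if it has Borel halting learners.
\end{theorem}

\begin{proof}
In case~1, statement~\eqref{eq:certificate} holds. By (D2), applied to the region
under the graph of $s\mapsto\Opt(P_s)$, the functions $P\mapsto d_n(P)$ are upper
semianalytic. So \eqref{eq:certificate} is a $\Pi^1_1$ statement about the codes of
$\Fcal$ and $L$, and it remains true in every forcing extension. The proof of
(c)$\Rightarrow$(b) in Theorem~\ref{thm:borel} used nothing else.

In case~2, force the continuum hypothesis and apply Theorem~\ref{thm:upper} to get
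the first extension. For the second, add $\beth_{\omega_1}$ random reals. This
preserves $\omega_1$, and Theorem~\ref{thm:lower} rules out every countable
$\beta$. The last sentence follows from Theorem~\ref{thm:borel}.
\qed
\end{proof}

The same two bounds nearly determine the sample complexity in the standard random
real models.

\begin{corollary}\label{cor:index}
Assume GCH, let $\Fcal$ be Borel with $0<4\eta<\gap(\Fcal)$, and let
$\aleph_\alpha$ have uncountable cofinality. Add $\aleph_\alpha$ random reals, so
that $2^{\aleph_0}=\aleph_\alpha$. Then the least budget $\beta$ of an
$(\eta,\eta)$-learner for the countably supported distributions satisfies
\[\alpha<\beta+\omega\qquad\text{and}\qquad\beta<\omega+\alpha+\omega.\]
If $\alpha=\omega\cdot r+1$ with $r$ finite, the least number of stages is $r+1$ or
$r+2$. If $\alpha\ge\omega^2$, then $\beta$ and $\alpha$ differ by a finite number.
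\end{corollary}

\begin{proof}
Under GCH, $\beth_{\beta+\omega}=\aleph_{\beta+\omega}$. Apply
Theorems~\ref{thm:upper} and~\ref{thm:lower}, and note that $\omega+\alpha=\alpha$
for $\alpha\ge\omega^2$.
\qed
\end{proof}

\section{A shattering criterion for binary classification}\label{sec:binary}

Let $\Hcal=\{h_\theta\}$ be a Borel class of $\{0,1\}$-valued functions on $X$.
Proper agnostic learning of $\Hcal$ is the EMX problem for the class $\Fcal_\Hcal$
of functions $f_\theta(x,y)=\mathbf 1[h_\theta(x)=y]$ on $X\times\{0,1\}$. A set is
\emph{finitely shattered} if each of its finite subsets is shattered.

\begin{theorem}\label{thm:binary}
Let $\Hcal$ be a Borel class of binary functions.
\begin{enumerate}
\item Suppose that no Cantor set is finitely shattered. Then, in every forcing
extension, $\Fcal_\Hcal$ has universally measurable learners with countable budgets
for all Borel distributions.
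\item Suppose that some Cantor set is finitely shattered. Then
$\gap(\Fcal_\Hcal)\ge1/2$, so case~2 of Theorem~\ref{thm:dichotomy} applies.
Moreover, $\Fcal_\Hcal$ is learnable in two stages if and only if
$2^{\aleph_0}<\aleph_\omega$. The ``only if'' part holds even for improper learners
and finitely supported realizable distributions.
\end{enumerate}
\end{theorem}

We use two known theorems. The first is due to Talagrand~\cite{Talagrand}, and we
state it for a Borel class of sets. If the empirical measures do not converge to
$P$ uniformly over the class almost surely, then there is a set $A$ with $P(A)>0$,
containing no atoms, such that for every $n$ almost every tuple in $A^n$ is
shattered. The second is due to Mycielski~\cite{Mycielski}. If $\nu$ is a nonatomic
Borel distribution on a Polish space and $\nu^n(R_n)=1$ for every $n$, then there
is a Cantor set all of whose injective $n$-tuples lie in $R_n$, for every $n$.

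We also need a standard polarized partition lemma.

\begin{lemma}\label{lem:box}
Let $|K_i|=\aleph_i$ for $1\le i\le M$, and color $K_1\times\cdots\times K_M$ with
countably many colors. Then there is one color that contains, for every finite
$\ell$, a product of $M$ sets of size $\ell$.
\end{lemma}

\begin{proof}
For $M=1$, some color class is infinite. For the induction step, each
$y\in K_{M+1}$ has a color that works in the section at $y$, and $\aleph_{M+1}$ many
$y$ have the same color. For each $\ell$ there are only $\aleph_M$ products of
$\ell$-element subsets of $K_1,\ldots,K_M$. So infinitely many of these $y$ use the
same product.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:binary}]
\emph{Case 1.} The class $\Fcal_\Hcal$ finitely shatters no Cantor set either,
since such a set would contain a Cantor set with a constant label. By the theorems
of Talagrand and Mycielski, $\sup_\theta|P_Sf_\theta-Pf_\theta|\to0$ almost surely
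for every Borel $P$. Hence the upper semianalytic functions
\[g_n(s,s')=\sup_\theta|P_sf_\theta-P_{s'}f_\theta|,\qquad |s|=|s'|=n,\]
satisfy $\inf_nP^{2n}g_n=0$ for every $P$. By (D2) this is a $\Pi^1_1$ statement,
so it holds in every forcing extension.

Use Theorem~\ref{thm:halt} to find $n$ with $P^{2n}g_n<\eps\delta/4$, with failure
probability $\delta/2$. Output an empirical maximizer on $n$ fresh examples, chosen
universally measurably by (D1). Its error is at most
$2\sup_\theta|P_Sf_\theta-Pf_\theta|$, whose expectation is at most $2P^{2n}g_n$ by
Jensen's inequality. Markov's inequality finishes this case.

\emph{Case 2.} Let $K$ be a finitely shattered Cantor set. Let $P$ be the product
of a nonatomic distribution on $K$ and a uniform label. Then $\Opt(P)=1/2$ and
$v_n(P)=1$ for all $n$, so the gap is at least $1/2$. If
$2^{\aleph_0}<\aleph_\omega$, two stages suffice by Theorem~\ref{thm:upper}.

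Otherwise $|K|\ge\aleph_\omega$. Consider any two-stage learner, with a first batch
of size $m\ge1$. Put $M=100m^2$, and take disjoint sets $K_i\subseteq K$ with
$|K_i|=\aleph_i$ for $i\le M$. Color $(x_1,\ldots,x_M)$ by the largest total sample
size that the learner requests after a first batch made of these points, with any
labels. By Lemma~\ref{lem:box} there are a color $t$ and sets $B_i\subseteq K_i$ of
size $100t$ whose product has color $t$.

Let the unlabeled distribution be uniform on $B=\bigcup_iB_i$, and label $B$
uniformly at random. Every labeling is realizable. With probability at least
$1-m^2/M=0.99$, the points of the first batch lie in distinct sets $B_i$, and then
the learner reads at most $t$ examples. Any learner that always reads at most $t$
examples has expected error at least $\frac12(1-t/|B|)\ge0.495$, since the unseen
labels are independent of its output. So the given learner has expected error at
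least $0.485$ for some labeling. A $(0.1,0.1)$-learner would have expected error at
most $0.2$.
\qed
\end{proof}

Case~2 includes finite unions of intervals with rational endpoints and polynomial
threshold functions of unbounded degree, which finitely shatter the line. It also
includes convex polygons, which finitely shatter a circle. Case~1 includes every
Borel class of finite VC dimension and every Borel class on a countable domain.

The last part of the proof used only that $K$ is finitely shattered and
$|K|\ge\aleph_\omega$. An estimate of a distribution on $X\times\{0,1\}$ yields a
classifier, and $|X\times\{0,1\}|=|X|$ for infinite $X$. Together with
Theorem~\ref{thm:upper}, this gives the following.

\begin{corollary}
The countably supported distributions on a set $X$ can be estimated in total
variation in two stages, to every accuracy and confidence, if and only if
$|X|<\aleph_\omega$. For $X=\mathbb R$ this statement is independent of ZFC,
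provided that ZFC is consistent.
\end{corollary}

\section{Future research}

\subsubsection{Fixed sample sizes.}
By Theorem~\ref{thm:lower}, a Borel class that is learnable with a fixed sample
size in every forcing extension has zero gap. The converse is false, as
classification with all subsets of $\N$ shows.
\begin{question}
Which Borel classes are learnable with a fixed sample size in every forcing
extension?
\end{question}

\subsubsection{The number of stages in ZFC.}
For the classes in case~2 of Theorem~\ref{thm:binary}, $r+1$ stages suffice when
$2^{\aleph_0}<\aleph_{\omega\cdot r}$. We proved the converse only for $r=1$. The
general case appears related to Shelah's problem on the sizes of squares in Borel
sets~\cite{Shelah}.
\begin{question}
For these classes, does ZFC prove that learnability in $r+1$ stages is equivalent
to $2^{\aleph_0}<\aleph_{\omega\cdot r}$?
\end{question}

\begin{thebibliography}{99}

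\bibitem{ADDST} J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng.
Proper learnability and the role of unlabeled data. ALT, 2025.

\bibitem{BHMSY} S. Ben-David, P. Hrube\v{s}, S. Moran, A. Shpilka, A. Yehudayoff.
On a learning problem that is independent of the set theory ZFC axioms.
arXiv:1711.05195, 2017. Journal version: Learnability can be undecidable.
Nature Machine Intelligence 1, 2019.

\bibitem{BMM} S. Ben-David, F. Mansouri, A. Mehrotra.
Deterministic proper positive-only learning is independent of ZFC.
arXiv:2611.29737, 2026.

\bibitem{BHMvHY} O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff.
A theory of universal learning. STOC, 2021.

\bibitem{DS} L. E. Dubins, L. J. Savage. \emph{How to Gamble If You Must}.
McGraw-Hill, 1965.

\bibitem{EHMR} P. Erd\H{o}s, A. Hajnal, A. M\'at\'e, R. Rado.
\emph{Combinatorial Set Theory: Partition Relations for Cardinals}.
North-Holland, 1984.

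\bibitem{Freiling} C. Freiling. Axioms of symmetry: throwing darts at the real
number line. J. Symbolic Logic 51, 1986.

\bibitem{FS} R. Freivalds, C. H. Smith. On the role of procrastination in machine
learning. Information and Computation 107, 1993.

\bibitem{Friedman} H. Friedman. A consistent Fubini--Tonelli theorem for
nonmeasurable functions. Illinois J. Math. 24, 1980.

\bibitem{vH} R. van Handel. The universal Glivenko--Cantelli property.
Probab. Theory Related Fields 155, 2013.

\bibitem{HY} S. Hanneke, L. Yang. Bandit learnability can be undecidable.
COLT, 2023.

\bibitem{Hart} K. P. Hart. Machine learning and the continuum hypothesis.
Nieuw Archief voor Wiskunde, 2019.

\bibitem{Jech} T. Jech. \emph{Set Theory}. Third edition, Springer, 2003.

\bibitem{Kechris} A. S. Kechris. \emph{Classical Descriptive Set Theory}.
Springer, 1995.

\bibitem{LMR} N. Linial, Y. Mansour, R. L. Rivest. Results on learnability and the
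Vapnik--Chervonenkis dimension. Information and Computation 90, 1991.

\bibitem{Morley} M. Morley. Omitting classes of elements. In \emph{The Theory of
Models}, North-Holland, 1965.

\bibitem{Mycielski} J. Mycielski. Algebraic independence and measure.
Fund. Math. 61, 1967.

\bibitem{Shelah} S. Shelah. Borel sets with large squares. Fund. Math. 159, 1999.

\bibitem{Stein} C. Stein. A two-sample test for a linear hypothesis whose power is
independent of the variance. Ann. Math. Statist. 16, 1945.

\bibitem{Talagrand} M. Talagrand. The Glivenko--Cantelli problem.
Ann. Probab. 15, 1987.

\bibitem{Vapnik} V. N. Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.

\end{thebibliography}

\end{document}
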